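# CycleGAN at the Minimal Width: Sharp Lower Bounds on the Norm of the Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Shen and Feng bound the approximation error of CycleGAN on $[0,1]^d$ by $O(\mathcal L^{-\alpha/d})$, using ReLU generators of depth $\mathcal L$, norm at most $B$ and width $d^2+2d$. We determine how far this width can be reduced and what the reduction costs. Their rate survives at width $d$ with polynomial norm, and fails at any smaller width. At width $d$, however, every pair of distributions not related by an affine map has Wasserstein CycleGAN loss at least $\mathcal L^{-1}+B^{-1/2}$, up to logarithmic factors, however smooth the pair is. The cycle-consistency term obeys a separate lower bound $(BK)^{-1/3}$, where $K$ is the Lipschitz constant of the return map. An explicit example attains both bounds. It follows that, at the minimal width, generators which hide one coordinate in the low-order digits of another converge polynomially faster than any generator can approach the optimal transport map.

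## 1 Introduction

Generative adversarial networks (**GANs**) [4] learn a map that pushes one distribution onto another. **CycleGAN** [13] learns two such maps from unpaired samples, $G$ from $\mu$ to $\nu$ and $F$ from $\nu$ to $\mu$, and penalizes their failure to be mutually inverse. Its population objective is
$$
L(F,G)=\lambda\mathcal L_{cyc}(\mu,\nu,F,G)+d_{\mathscr D}(\mu,F_\#\nu)+d_{\mathscr D}(\nu,G_\#\mu).\tag{1}
$$

Sun, Shen and Feng [11] study (1) for deep, narrow, norm-constrained generators. They approximate the optimal transport maps, assumed to be Hölder of order $\alpha\in(1,2)$. With width $d^2+2d$, depth $\mathcal L$ and norm $B=\mathcal L^{(d+3-2\alpha)/(2d)}$, they obtain the approximation error $O(\mathcal L^{-\alpha/d})$. We ask how narrow the generators can be, and whether this norm budget still suffices at the smallest width.

Earlier work on narrow networks mainly concerns universality. Hanin and Sellke [5] introduced max-min strings, and they used the convex region on which a width-$d$ network is affine to obstruct uniform approximation. For $L^p$ approximation, Park et al. [10] introduced an encoding and decoding scheme. Cai [2] and Kim, Min and Park [7] brought the width on compact domains down to $d$, the latter for ReLU. Upper bounds on the error and parameter size of explicit narrow networks appear in [14].

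A second line of work treats norm constraints. Jiao, Wang and Yang [6] prove upper and lower approximation bounds, and further upper bounds are given in [12, 15]. Nakhleh and Nowak [9] study the associated function spaces. The lower bounds of [6] come from Rademacher complexity. They concern the worst member of a smoothness class and do not depend on the width. To our knowledge, no sharp lower bound was known for the norm that minimal width forces on a single fixed target.

We prove two such bounds, one for each kind of term in (1). Both rest on one observation. When all weight matrices are square, their determinants multiply, so the norm constraint allows only $O(\log B)$ total mixing between channels over the layers that matter. The matching example combines the tent-map generator of Bailey and Telgarsky [1] with the information hiding that Chu, Zhmoginov and Sandler [3] observed in trained CycleGANs. It exploits the fact that (1) has many minimizers [8].

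Section 2 fixes the setting and Section 3 states the results:

- Section 3.1 shows that $d$ is the smallest width at which the rate $\mathcal L^{-\alpha/d}$ is attainable with polynomial norm.
- Section 3.2 contains the main results: the two lower bounds at width $d$, and the example that attains them.
- Section 3.3 shows that the norm budgets of [11] are insufficient at width $d$ when $d<6\alpha-3$.

The longer proofs are in Appendix A.

## 2 Preliminaries

**ReLU Neural Networks.** As in [11], $\mathcal{NN}(\mathcal W,\mathcal L,B)$ consists of the maps $\mathcal A_{\mathcal L}\circ\sigma\circ\cdots\circ\sigma\circ\mathcal A_0$, where $\mathcal A_l(z)=A_lz+b_l$, each hidden layer has at most $\mathcal W$ neurons, and
$$
\|(A_{\mathcal L},b_{\mathcal L})\|_\infty\prod_{l<\mathcal L}\max\{\|(A_l,b_l)\|_\infty,1\}\le B .
$$
The matrix norm is the largest absolute row sum. Each hidden neuron applies either ReLU or the identity. We always take $\mathcal L,B\ge1$.

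**CycleGAN.** In (1), $\lambda>0$ is fixed, $d_{\mathscr D}(\rho,\rho')=\sup_{D\in\mathscr D}\int D\,\mathrm d(\rho-\rho')$, and
$$
\mathcal L_{cyc}=\mathbb E_\mu\|x-F(G(x))\|_1+\mathbb E_\nu\|y-G(F(y))\|_1 .
$$
Unless stated otherwise, $\mathscr D$ is the class of 1-Lipschitz functions, so that $d_{\mathscr D}=W_1$. This is the setting of the approximation analysis in [11].

We also use the much smaller class $\mathscr D_0$ of single neurons $(w\cdot y+b)_+$ with $\|w\|_1+|b|\le1$. It is contained in the Lipschitz class and in every network class $\mathcal{NN}(\mathcal W,\mathcal L,1)$.

**Assumptions on the distributions.** Throughout, $d\ge4$, $Q=[0,1]^d$, and $\mu,\nu$ have densities on $Q$ that are bounded above and away from zero. The pair is *non-affine* if no affine map pushes $\mu$ to $\nu$. This condition is symmetric in $\mu$ and $\nu$.

Constants $c,C>0$ may depend on $d,\lambda,\mu,\nu$ and on a fixed transport map, but never on the networks. We write $|\cdot|$ for Euclidean length or Lebesgue measure, $Y^h$ for the closed $h$-neighborhood of $Y$, and $t_-=\max\{-t,0\}$.

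## 3 Error Analysis

The optimal transport maps between $\mu$ and $\nu$ are mutually inverse almost everywhere, so the unconstrained optimal risk is $L^*=0$. The approximation error is therefore
$$
\mathcal E(\mathcal W,\mathcal L,B)=\inf\{L(F,G):F,G\in\mathcal{NN}(\mathcal W,\mathcal L,B)\}.
$$

### 3.1 Upper Bound of Approximation Error

If $\mathcal W<d$, the range of $G$ lies in a hyperplane. Testing against the distance to that hyperplane gives $\mathcal E\ge c$ for every depth and norm. Width $d$ already restores the rate of [11].

**Theorem 1.** *Let $\alpha\in(1,2)$. Suppose that $T_\#\mu=\nu$ for a bijection $T:Q\to Q$ with $T,T^{-1}\in C^{1,\alpha-1}$. Then there is a constant $C$ such that*
$$
\mathcal E(d,\mathcal L,\mathcal L^{C})\le C\mathcal L^{-\alpha/d}.
$$

The proof follows the coding scheme of [7, 10]. What needs care is that the norm grows additively along a long run of layers.

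### 3.2 Lower Bounds of Approximation Error

The first lower bound concerns the adversarial loss.

**Theorem 2.** *Let $(\mu,\nu)$ be non-affine. Every $G\in\mathcal{NN}(d,\mathcal L,B)$ satisfies*
$$
W_1(\nu,G_\#\mu)\ge c\left(\frac1{\mathcal L}+\frac1{B^{1/2}\log^7(eB)}\right).
$$

The depth term is an elementary count of hyperplanes, in the spirit of [1]. The norm term is the substantive part. It holds at every depth, whereas wider networks can approximate smooth maps arbitrarily well with bounded norm [12].

The second lower bound concerns cycle consistency. It allows any Lipschitz return map and needs only the discriminators in $\mathscr D_0$.

**Theorem 3.** *Let $(\mu,\nu)$ be non-affine. There is $\delta>0$ with the following property. If $G\in\mathcal{NN}(d,\mathcal L,B)$ and $d_{\mathscr D_0}(\nu,G_\#\mu)\le\delta$, then every $K$-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ with $K\ge1$ satisfies*
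$$
\mathbb E_\mu\|x-F(G(x))\|_1\ge\frac{c}{(BK)^{1/3}\log^{15}(eBK)} .
$$

None of the exponents $1$, $1/2$ and $1/3$ can be improved.

**Theorem 4.** *Let $\mu$ and $\nu$ be product measures whose first three factors are uniform. For every integer $k\ge2$:*

1. *There are $F,G\in\mathcal{NN}(d,Ck,Ck^2)$ with $L(F,G)\le C/k$.*
2. *For this $G$ there is a $Ck$-Lipschitz map $F_0$ with $\mathbb E_\mu\|x-F_0(G(x))\|_1\le C/k$.*

*In particular, if the pair is non-affine, then for all $\mathcal L$ and $B$,*
$$
c\left(\frac1{\mathcal L}+\frac1{B^{1/2}\log^7(eB)}\right)\le\mathcal E(d,\mathcal L,B)\le C\left(\frac1{\mathcal L}+\frac1{B^{1/2}}\right).
$$

For a concrete example, let $\mu$ be uniform, and obtain $\nu$ by applying $t\mapsto t/2+(t-1/2)_+$ to the last coordinate. This map and its inverse each need one ReLU. Three consecutive widths then behave quite differently.

| Width | Approximation error |
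|---|---|
| $d-1$ | bounded away from zero |
| $d$ | $\mathcal L^{-1}+B^{-1/2}$, up to $\log^7(eB)$ |
| $d+1$ | zero, with one hidden layer and bounded norm |

The difference between the exponents $1/2$ and $1/3$ constrains what a good generator can look like.

**Corollary 1.** *Let $(\mu,\nu)$ be non-affine and $F,G\in\mathcal{NN}(d,\mathcal L,B)$.*

1. *For every fixed bi-Lipschitz $T$ with $T_\#\mu=\nu$, we have $\mathbb E_\mu|G-T|\ge cB^{-1/3}\log^{-15}(eB)$.*
2. *If $L(F,G)=O(B^{-1/2})$ as $B\to\infty$, then both generators have Lipschitz constant at least $cB^{1/2}\log^{-45}B$ for large $B$.*

*Proof.* For the first claim we may assume $\mathbb E_\mu|G-T|\le\delta$. Apply Theorem 3 with a Lipschitz extension of $T^{-1}$ as the return map. For the second claim, apply Theorem 3 in both directions, noting that both generators are $\sqrt d\,B$-Lipschitz. ∎

The method of [11] bounds $L(F,G)$ by the distance of the generators from the optimal transport maps. For the example above at width $d$, that method cannot give an exponent better than $1/3$, while the true exponent is $1/2$.

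### 3.3 Lower Bound of Excess Risk

For sample size $N$, Theorem 3 of [11] prescribes $B=N^{(d+3-2\alpha)/(4d+6)}$ and states the rate $N^{-\alpha/(2d+3)}$.

**Theorem 5.** *There is a pair $(\mu,\nu)$ with smooth optimal transport maps such that, at this value of $B$, every estimator with values in $\mathcal{NN}(d,\mathcal L,B)$, of any depth, satisfies*
$$
L(\hat F,\hat G)-L^*\ge cN^{-\frac{d+3-2\alpha}{8d+12}}\log^{-7}(eN)
$$
*for every sample. If $d<6\alpha-3$, then neither the excess risk rate nor the approximation rate of [11] holds for the Wasserstein loss at width $d$ with the prescribed norm.*

*Proof.* Let $\mu$ be uniform, and obtain $\nu$ by applying $t\mapsto(t+t^2)/2$ to the last coordinate. The density of $\nu$ is not constant, so the pair is non-affine. Theorem 2 gives the displayed bound. With $B=\mathcal L^{(d+3-2\alpha)/(2d)}$, it also gives
$$
\mathcal E\ge c\mathcal L^{-(d+3-2\alpha)/(4d)}\log^{-7}(e\mathcal L).
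$$
Both bounds are polynomially larger than the rates of [11] when $d+3-2\alpha<4\alpha$. ∎

For any discriminator class containing $\mathscr D_0$, Theorem 3 still gives $L(F,G)\ge cB^{-2/3}\log^{-15}(eB)$. The same computation then rules out both rates at width $d$ when $d<5\alpha-3$.

## 4 Conclusion and Discussion

The width $d^2+2d$ can be reduced to $d$, and no further, without changing the rate in the depth. The cost of the minimal width appears in the norm. Loss $\varepsilon$ requires norm about $\varepsilon^{-2}$, even for a pair that one extra neuron translates exactly. Approximating a fixed bi-Lipschitz transport map requires norm at least about $\varepsilon^{-3}$.

Some questions remain open. The lower bounds hold for every non-affine pair, but we have matched them only for the pairs of Theorem 4. We have not optimized the logarithmic factors or the exponent $C$ in Theorem 1. In particular, we do not decide whether the budget of [11] suffices at width $d$ when $d\ge6\alpha-3$.

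## Appendix A: Proof

### A.1 Proof for upper bound analysis

**Remarks on norm accounting.** Regard the $d$ channels as registers. Give each input weight 1. Give $\sum a_iz_i+b$ the weight $\sum|a_i|w_i+|b|$, where $w_i$ is the weight of $z_i$, and let activations preserve weights. Dividing every hidden neuron by its weight makes all hidden row sums at most 1. A function computed with output weights at most $B$ therefore has a representation of norm at most $B$.

We use two operations.

*Sweep.* Let $\varphi(v)=\varphi(0)+\sum_{j=0}^P\kappa_j(v-t_j)_+$ for $v\ge0$, where $0=t_0<\cdots<t_P$. Successive shifts and ReLUs turn a register holding $v$ into $(v-t_0)_+,\dots,(v-t_P)_+$, and each value can be added to a second register $u$. This performs $u\leftarrow u+\varphi(v)$ in $O(P+1)$ layers and frees the first register. The weight of $u$ increases by at most $|\varphi(0)|+(w_v+t_P)\sum|\kappa_j|$.

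*Max-min step* [5]. Let $f$ be an affine function of the registers other than $u$. The update $u\leftarrow\max\{u,f\}=f+(u-f)_+$ takes one layer and increases the weight of $u$ by at most twice the weight of $f$. The same holds for the minimum.

**Proof of Theorem 4.** Let $\varphi$ equal $j/k$ on $[j/k,(j+1)/k-k^{-2}]$ for $0\le j<k$. Make it linear between these plateaus and constant after the last one. A sweep computes $\varphi(x_2)+x_1/(2k)$ with depth $O(k)$ and weight $O(k^2)$, and frees one register.

For $j\ge4$, the increasing transport $T_j$ between the $j$th factors is bi-Lipschitz. Its piecewise linear interpolant $\tilde T_j$ on $k$ equal intervals has error $O(1/k)$. We compute these interpolants in turn by sweeps into the free register, each with weight $O(k)$. One register remains free.

In that register, start from $u=0$ and apply
$$
u\leftarrow\min\{\max\{u,\,2x_3-j/k\},\,j/k\},\qquad j=1,\dots,k .
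$$
The result $\psi(x_3)$ equals $j/k$ on $[j/k,(j+\frac12)/k]$ and has slope 2 between these intervals. Its weight is $O(k)$. Thus $\chi(t)=2k(t-\psi(t))$ is the tent map with $k$ teeth, computed with weight $O(k^2)$.

Define
$$
G(x)=\Bigl(\chi(x_3),\ x_3,\ \varphi(x_2)+\frac{x_1}{2k},\ \tilde T_4(x_4),\dots,\tilde T_d(x_d)\Bigr).
$$
Define $F$ by the same formula with the interpolants of $T_j^{-1}$. Both networks map $Q$ into $Q$.

Conditionally on $\lfloor kx_3\rfloor$, the variable $\chi(x_3)$ is uniform. The third output is within $C/k$ of $x_2$. Hence $W_1(\nu,G_\#\mu)\le C/k$.

With probability $1-1/k$, the coordinate $x_2$ lies on a plateau, and then $\chi(\varphi(x_2)+x_1/(2k))=x_1$. All other coordinates of $F(G(x))-x$ are always $O(1/k)$. The reverse direction is identical, which proves part 1.

For part 2, replace the third coordinate of $F(y)$ by $y_2$. The final claim follows from Theorem 2 and the choice $k\asymp\min\{\mathcal L,B^{1/2}\}$. When this minimum is bounded, the zero networks suffice. ∎

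**Proof of Theorem 1.** Fix $k\ge2$ and put $b=\lceil k^{\alpha-1}\rceil$ and $n=kb$. Then $n\asymp k^\alpha$ and $n^2\le k^d$. Call $x$ *regular* if each of its coordinates lies in an interval $[a/n,(a+1)/n-n^{-2}]$ with $0\le a<n$. The remaining points have volume at most $d/n$. For regular $x$, write $\lfloor nx_j\rfloor=bs_j+t_j$ with $0\le t_j<b$.

*Encoding.* One sweep produces $x_1+2\lfloor nx_2\rfloor$ on regular inputs. A second sweep, with $O(n^2)$ pieces, converts this into any prescribed function of $(\lfloor nx_1\rfloor,\lfloor nx_2\rfloor)$. Sweeping in the other coordinates gives a single integer with mixed-radix digits $s_1,\dots,s_d,t_1,\dots,t_d$.

*Evaluation.* Suppose the leading digit of an integer has $P$ possible values. We can move it to the end, or replace it by a prescribed string of digits depending on its value. Each of these operations is affine on each of $P$ ranges of integers, so it is one sweep of depth $O(P)$ into a free register.

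Treating $s$ as a single digit, replace it by the rounded values of $nT_i(s/k)$ and $b\,\partial_jT_i(s/k)$, shifted to be nonnegative. This takes depth $O(k^d)$. There are now boundedly many digits, each of radix $O(n)$, and any operation on two adjacent digits takes depth $O(n^2)$. By Taylor's formula,
$$
nT_i(x)=nT_i(s/k)+\sum_j\partial_jT_i(s/k)\,t_j+O(1).
$$
Boundedly many such operations therefore produce digits $o_1,\dots,o_d\in\{0,\dots,n-1\}$ with $|o/n-T(x)|\le C/n$.

*Decoding.* Let the leading digit of the integer $z$ have place value $P$. Starting from $u=0$, the steps $u\leftarrow\min\{\max\{u,z-jP+j\},j\}$ for $1\le j<n$ copy this digit into a free register. Subtract $Pu$ from $z$. After $d-1$ repetitions the registers hold $o$. Let $G(x)=o/n$, truncated to $Q$.

Construct $F$ from $T^{-1}$ in the same way. If $x$ is regular, then so is the grid point $G(x)$, and hence $|F(G(x))-x|\le C/n$. The same holds in the reverse direction, so $L(F,G)\le Ck^{-\alpha}$. The depth is $O(k^d)$. The weights are polynomial in $k$, since there are only boundedly many sweeps and max-min strings. Take $k\asymp\mathcal L^{1/d}$. ∎

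### A.2 Proof for lower bound analysis

**Remarks on networks of width $d$.** Pad narrower layers with zeros, move the norm to the output layer by homogeneity, and insert identity matrices so that each layer has at most one ReLU. Then
$$
z_0=x,\qquad z_l=\sigma_l(A_lz_{l-1}+b_l)\quad(1\le l\le H),\qquad G=Az_H+b .
$$
Here $H\le d\mathcal L$, $\|(A_l,b_l)\|_\infty\le1$ and $\|A\|_\infty\le B$. Every layer preserves $[-1,1]^d$ and is 1-Lipschitz in the maximum norm.

An input or state is *clipped* at layer $l$ if $\sigma_l$ changes its argument. We write $\gamma_l(x)$ for the size of this change. Put
$$
\tau_l=-\log|\det A_l|\in[0,\infty],\qquad \tau(l,l')=\sum_{l<j\le l'}\tau_j .
$$
A *block* is an interval of layers $[p,q]$ with $\tau(p,q)\le\tau_*$, where $\tau_*$ is a small constant depending only on $d$.

**Lemma 1.** *After signed permutations of the hidden coordinates in a block, $\|A_l-I\|\le C\tau_l$ for $p<l\le q$. Consequently, if $M_l=A_lM_{l-1}$ are invertible matrices and $M=M_p$, then for $l\le l'$ in the block,*
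$$
|M_lw|\asymp|Mw|,\qquad \|M_{l'}M_l^{-1}-I\|+\|M_lM_{l'}^{-1}-I\|\le C\tau(l,l').\tag{2}
$$

*Proof.* By Hadamard's inequality, each row $a$ of $A_l$ satisfies
$$
e^{-2\tau_l}\le|a|^2\le\|a\|_\infty\le\|a\|_1\le1 .
$$
It is therefore within $4\tau_l$ in $\ell_1$ of a signed coordinate vector. Different rows select different coordinates, since otherwise $|\det A_l|\le C\tau_l$. Relabel the layers successively. Multiplying the resulting estimates gives (2). ∎

We always use these coordinates within a block. Each ReLU then has a *type* $(i,s)$ with $s=\pm1$: it replaces $z_i$ by $s(sz_i)_+$.

**Lemma 2 (Order preservation).** *Let $z,z'$ be two trajectories, let $\Delta=z-z'$, and let $l\le l'$ lie in a block $[p,q]$. For every type $(i,s)$,*
$$
(s\Delta_{l',i})_-\le(s\Delta_{l,i})_-+C\tau(l,l')|\Delta_l| .\tag{3}
$$
*If $z'$ is not clipped in $(l,l']$, we may add to the left side the total amount by which layers of type $(i,s)$ clip $z$ in $(l,l']$. If some input is not clipped in $(p,q]$, then*
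$$
\sum_{p<l\le q}\max_{x\in Q}\gamma_l(x)\le C.\tag{4}
$$

*Proof.* The norm $\|\Delta_j\|_\infty$ is nonincreasing. So the affine map of layer $j$ changes $\Delta_i$ by at most $C\tau_j|\Delta_l|$. An activation multiplies $\Delta_i$ by a number in $[0,1]$. This proves (3).

If an activation of type $(i,s)$ clips $z$ but not $z'$, it lowers $(s\Delta_i)_-$ by exactly the amount clipped. This gives the refinement.

For (4), let $z'$ come from the unclipped input and follow $\max_x(s\Delta_i(x))_-$. This quantity starts at most at 2, and its total increase is at most $C\tau_*$. Each layer $l$ of type $(i,s)$ lowers it by $\max_x\gamma_l(x)$. Sum over the $2d$ types. ∎

**Lemma 3.** *For a non-affine pair there is $\delta\in(0,1)$ such that $d_{\mathscr D_0}(\nu,G_\#\mu)\le\delta$ implies $\mu\{x\text{ is clipped at some layer}\}\ge\delta$.*

*Proof.* Convergence in $d_{\mathscr D_0}$ implies weak convergence of all one-dimensional projections, and hence weak convergence. On the inputs that are never clipped, $G$ equals a single affine map. If the lemma failed, a sequence of affine images of $\mu$ would therefore converge weakly to $\nu$. Since $\mu$ has a density, tightness bounds the coefficients of these affine maps. A subsequential limit pushes $\mu$ to $\nu$, a contradiction. ∎

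We also use a standard fact about convex sets.

**(C)** In a cube of side $R$, the points within distance $t$ of the boundary of a given convex set have volume at most $CtR^{d-1}$.

In particular, a convex set of bounded diameter whose volume is bounded below contains a ball whose radius is bounded below.

**Proof of Theorem 2.** Let $\varepsilon>W_1(\nu,G_\#\mu)$, which we may assume is small, and put $h=4\varepsilon/\delta$. Testing against $(h-\operatorname{dist}(\cdot,G(X)))_+$ shows that
$$
\mu(X)\ge\delta/2\quad\Longrightarrow\quad|G(X)^h\cap Q|\ge c.\tag{5}
$$
Let $\ell(x)$ be the last layer that clips $x$, with $\ell(x)=0$ if there is none. For $l\ge1$, the set $G(\{\ell=l\})$ lies in a hyperplane. Lemma 3 and (5) give $Hh\ge c$, which is the depth bound.

For the norm bound, we show that the outputs are too close to locally flat sheets to satisfy (5). Put $\Gamma=\log(eB)$.

*Step 1: choice of a block.* Let $V_l$ be the set of outputs of those states in $[-1,1]^d$ at layer $l$ that no later layer clips. The sets $V_l$ are convex and increase with $l$.

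Let $p_0\ge1$ be the first layer with $\mu\{\ell\le p_0\}\ge\delta/2$. By Lemma 3, also $\mu\{\ell\ge p_0\}\ge\delta/2$. By (5) and (C), $V_{p_0}$ contains a ball of radius $c$.

For $l\ge p_0$, the affine map from layer $l$ to the output, with the ReLUs omitted, is therefore invertible. Denote its inverse by $\Theta_l$, and the linear part of $\Theta_l$ by $M_l$. Since $\Theta_l$ sends that ball into $[-1,1]^d$,
$$
\|M_l\|\le C,\qquad \|M_l^{-1}\|\le CB,\qquad M_{l+1}=A_{l+1}M_l .
$$
Taking determinants gives $\tau(p_0,H)\le C\Gamma$. So $[p_0,H]$ splits into at most $C\Gamma$ blocks.

For a layer $l$ of type $(i,s)$, put $a_l(y)=s\,\Theta_l(y)_i$ and $g_l=\nabla a_l$. Then $c/B\le|g_l|\le C$. Moreover,
$$
a_l\ge0\ \text{ on }V_{l-1},\qquad a_{\ell(x)}(G(x))=0.\tag{6}
$$

Classify the inputs with $\ell(x)\ge p_0$ and $G(x)\in Q^h$ by the block of $\ell(x)$, its type, and the dyadic size of $|g_{\ell(x)}|$. By (5), one class $X$ has an image $Y=G(X)$ with
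$$
|Y^h|\ge\eta:=c\,\Gamma^{-2}.\tag{7}
$$
Let its block be $[p,q]$, and let $\beta\le|g_{\ell(x)}|\le2\beta$ on $X$. After a change of sign, its type is $(i,+)$.

Put $M=M_p$ and $m(l)=\sum_{p<j\le l}(\tau_j+\max\gamma_j)$. Some input has $\ell\le p_0$, so (4) gives $m(q)\le C$. For $x\in X$ and $l\in[p,q]$, undoing the later clippings with the help of (2) gives
$$
|z_l(x)-\Theta_l(G(x))|\le C\sum_{l<j\le\ell(x)}\gamma_j(x).\tag{8}
$$

Let $E$ be spanned by the right singular vectors of $M$ with singular values at most $C_1\beta$. For $l=\ell(x)$ with $x\in X$, the vector $v=M_l^{-1}e_i$ satisfies $g_l\cdot v=1$, $|v|\le CB$ and $|Mv|\le C$. Its component in $E^\perp$ has length at most $C/(C_1\beta)$. Fix $C_1$ so large that this component contributes at most $1/2$ to $g_l\cdot v$. Then
$$
|\operatorname{proj}_Eg_{\ell(x)}|\ge c/B\qquad(x\in X).\tag{9}
$$

*Step 2: cubes and cells.* Set
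$$
R=C_3h/\eta,\qquad \zeta=C_2R/\eta,\qquad r\in[c_4\eta^2/2,\ c_4\eta^2].
$$
The large constants $C_2,C_3$ and the small constants $c_4,c_5$ are chosen in this order. Suppose, for a contradiction, that
$$
Bh^2\le c_5\eta^7.\tag{10}
$$
Then $r$ can be taken to be a multiple of $R$. Tile space by cubes of side $R$ aligned with $E\oplus E^\perp$. Group them into *cells* with sides $r$ along $E$ and $R$ along $E^\perp$.

For a cube $U$ meeting $Y$, let $3U$ be its concentric triple. Let $l^-(U)$ be the first $l\in[p,q]$ for which $V_l$ meets $3U$. Let $l^+(U)$ be the first for which $V_l\supset3U$, or $q$ if there is none. By (6), if $x\in X$ and $G(x)\in U$, then $\ell(x)$ lies in the *window* $[l^-(U),l^+(U)]$.

If $l^-<l\le l^+$, then $\partial V_{l-1}$ meets $3U$. Thus (C) gives
$$
\sum_U|U|\,\bigl(m(l^+)-m(l^-)\bigr)\le CR .
$$
Call $U$ *good* if $m(l^+)-m(l^-)\le\zeta$ and $|(Y\cap U)^h|\ge\eta|U|/C_2$. By (7) and Markov's inequality, for large $C_2$ the part $Y_0$ of $Y$ lying in good cubes satisfies
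$$
|Y_0^h|\ge\eta/2.\tag{11}
$$

*Step 3: good cubes in one cell have intersecting windows.* Suppose that $U,U'$ are good cubes in the same cell and $l^+(U')<l^-(U)$. Then $U'\subset V_{l^-(U)-1}$.

Classify the $x\in X$ with $G(x)\in U$ by the set of types that clip $x$ within the window of $U$. One class has an image $Y'$ with $|(Y')^h|\ge c\eta R^d$. By (C), for large $C_3$, this class contains an input $x'$ such that the ball of radius $c\eta R$ about $G(x')$ lies in the convex hull of $Y'$.

Put $l=\ell(x')$. Since $a_l(G(x'))=0$, the same class contains an input $x$ whose output $y=G(x)$ satisfies
$$
a_l(y)\le-c\eta R\beta.\tag{12}
$$
In particular, $\ell(x)>l$.

We first show that $x$ is clipped very little after layer $l$. By (8), the difference $\Delta=z(x)-z(x')$ has length at most $C\zeta$ throughout the window. Any type $(j,s)$ that clips $x$ after $l$ also clips $x'$ in the window, at or before $l$. Just after that clipping, $s\Delta_j\ge0$. So (3) gives $(s\Delta_{l,j})_-\le C\zeta^2$.

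The input $x'$ is never clipped after $l$. The refinement of (3) therefore bounds the total later clipping of $x$ by this type by $C\zeta^2$. Summing over types and using (8),
$$
|z_l(x)-\Theta_l(y)|\le C\zeta^2.\tag{13}
$$

Choose $y^*\in U'$ with $y^*-y\in E$, so that $|M(y^*-y)|\le Cr\beta$. Since $y^*\in V_{l-1}$, the states $\Theta_j(y^*)$ for $j\ge l$ form an unclipped trajectory, and $a_l(y^*)\ge0$. Also $z_{l,i}(x)\ge0$. Apply (3) to these two trajectories between $l$ and $\ell(x)$. Using (13), we get
$$
g_{\ell(x)}\cdot(y^*-y)\le a_l(y^*)+C\zeta(r\beta+\zeta^2).
$$
By (2), the left side equals $a_l(y^*)-a_l(y)+O(\zeta r\beta)$. Combining this with (12) and $\beta\ge c/B$ gives
$$
1\le C\left(\frac{\zeta r}{\eta R}+\frac{\zeta^3B}{\eta R}\right).
$$
The first term is $O(c_4)$. The second is $O(Bh^2\eta^{-6})=O(c_5)$. This is impossible for small $c_4$ and $c_5$.

*Step 4: each cell is sparsely covered.* Pairwise intersecting intervals have a common point. So the windows of the good cubes of one cell lie in a single interval on which $m$ increases by at most $2\zeta$.

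Let $x,x_0\in X$ have outputs in these cubes, and put $\Delta=z(x)-z(x_0)$. By (8), $|\Delta|\le C(r\beta+\zeta)$ on that interval. We have $\Delta_i\ge0$ at layer $\ell(x_0)$ and $\Delta_i\le0$ at layer $\ell(x)$. Applying (3) with both signs gives $|\Delta_i|\le C\zeta(r\beta+\zeta)$ at the end of the interval. By (2), with $g=g_{\ell(x_0)}$,
$$
|g\cdot(G(x)-G(x_0))|\le C\zeta(r\beta+\zeta).
$$

The $h$-neighborhood of these outputs therefore lies in the tripled cell, inside a slab on which $g\cdot y$ varies by at most $C(\zeta r\beta+\zeta^2+\beta h)$. By (9), along some edge of the cell $g\cdot y$ varies by at least $c\max\{R\beta,\,r/B\}$. The cells meeting $Y$ have bounded total volume, so
$$
|Y_0^h|\le C\left(\frac hR+\frac{\zeta r}{R}+\frac{\zeta^2B}{r}\right)
\le C\left(\frac1{C_3}+C_2c_4+\frac{2C_2^2C_3^2c_5}{c_4}\right)\eta .
$$
Our choice of constants makes this less than $\eta/2$, contradicting (11). Hence (10) fails, and $\varepsilon\ge cB^{-1/2}\Gamma^{-7}$. ∎

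**Proof of Theorem 3.** We construct long curves on which $G$ is constant. A small cycle loss forces these curves to travel very fast, and the norm constraint limits their speed.

Put $\Lambda=BK$, $\Gamma=\log(e\Lambda)$, $\omega=\Gamma^5$ and $f(x)=|F(G(x))-x|$. By enlarging $B$, we may assume that $\Lambda$ is large. It suffices to show that $\int_Qf<\varepsilon\le\Lambda^{-1/3}$ implies $\varepsilon\ge c\Lambda^{-1/3}\omega^{-3}$.

*Step 1: choice of a block.* Let $P_l\subset Q$ be the convex set of inputs not clipped in the first $l$ layers, and put $S_l=P_{l-1}\setminus P_l$. On $P_{l-1}$, the argument of $\sigma_l$ is an affine map. In this proof $\Theta_l$ denotes that map, and $M_l=A_l\cdots A_1$ is its linear part.

Lemma 3 gives $|Q\setminus P_H|\ge\delta'$ for a constant $\delta'\in(0,1)$. Let $q_0$ be the last layer with $|P_{q_0-1}|\ge\delta'/2$. Then $|Q\setminus P_{q_0}|\ge\delta'/2$.

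For $l\le q_0$, the set $P_{l-1}$ contains a ball of radius $c$. For $x,x+w$ in this ball,
$$
|w|\le f(x)+f(x+w)+C\Lambda|M_lw| .
$$
Averaging over $x$ with $|w|=c/2$ gives $\|M_l^{-1}\|\le C\Lambda$. Hence $\tau(0,q_0)\le C\Gamma$. So there is a block $[p,q]\subset[1,q_0]$ with
$$
\tau(p,q)\le\Gamma^{-2},\qquad S:=P_{p-1}\setminus P_q,\qquad|S|\ge c\Gamma^{-3}.
$$

Put $M=M_p$. For a layer $l$ of type $(i,s)$, put $a_l=s(\Theta_l)_i$, $g_l=\nabla a_l$ and $v_l=sM_l^{-1}e_i$. Then $S_l=P_{l-1}\cap\{a_l<0\}$, and $G$ is constant along segments in $S_l$ parallel to $v_l$. Also $|v_l|\le C\Lambda$ and $|Mv_l|\le C$. For $l'<l$ in the block, (2) gives
$$
\begin{aligned}
|g_{l'}\cdot v_l-1|+|g_l\cdot v_{l'}-1|+|M(v_l-v_{l'})|&\le C\tau(l',l)&&\text{for equal types},\\
g_{l'}\cdot v_l&\le C\tau(l',l)&&\text{for different types}.
\end{aligned}\tag{14}
$$

*Step 2: a flow along the fibers of $G$.* Move each point of $S$ with velocity $-v_l$ while it lies in $S_l$, and stop when it leaves $P_{p-1}$. Denote its position at time $t$ by $\phi_tx$. The path visits regions $S_l$ with decreasing indices, so it stops in finite time. The map $G$ is constant along it.

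Outside a null set of starting points, the path avoids all intersections of distinct hyperplanes $\{a_l=0\}$. It passes from $S_l$ into $S_{l'}$ through $\{a_{l'}=0\}$, where its normal speed changes from $g_{l'}\cdot v_l>0$ to 1.

Thus $\phi_t$ is piecewise affine, and it is injective because such paths can be retraced uniquely. Its Jacobian $J_t$ is the product of the factors $(g_{l'}\cdot v_l)^{-1}$ over the crossings. By (14), $J_t\ge1/2$. After a crossing $l\to l'$ that changes the type,
$$
J_t\ge c/\tau(l',l).\tag{15}
$$
Integrating over the paths that are still running at time $t$ gives
$$
\int J_t\,\mathrm dx\le|S|,\qquad\int f(\phi_tx)\,J_t\,\mathrm dx\le\varepsilon.\tag{16}
$$

*Step 3: typical paths.* Put $r=1/\omega$, $R=\omega^4\varepsilon$ and $\zeta=\omega^5\varepsilon$. Discard the points within $r$ of $\partial P_{p-1}$, which have volume $O(1/\omega)$ by (C). For the others, let $t(x)\ge cr/\Lambda$ be the first time at which $|\phi_tx-x|=r$.

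By (15) and (16), at any fixed time the running paths that have changed type start from a set of volume at most $C\Gamma^{-2}|S|$. A path starting in $S_l$ cannot keep its type for longer than time 4, because $|a_l|\le1$ on $Q$ and $a_l$ decreases at rate at least $1/2$. So most points have $t(x)\le5$.

There are $O(\Gamma)$ dyadic ranges for $t(x)$. We can therefore fix a time $\theta$, a type, and a set of volume at least $c|S|/\Gamma\ge c\Gamma^{-4}$ whose points satisfy $\theta\le t(x)\le2\theta$ and keep the chosen type during $[0,\theta]$. By (16) and Markov's inequality, after discarding volume $O(1/\omega)$ they also satisfy
$$
f(x)\le\omega\varepsilon,\qquad f(\phi_\theta x)\le\omega\varepsilon,\qquad\int_0^{t(x)}f(\phi_tx)J_t\,\mathrm dt\le\omega\varepsilon\theta.\tag{17}
$$

For $x\in S_l$, put $m(x)=\tau(p,l)$. For real $t$, let $D_t$ be the intersection of the half-spaces $\{a_l\ge0\}$ over the ReLU layers of the block with $\tau(p,l)<t$. A point $x\in S$ lies in $D_t$ exactly when $m(x)\ge t$. We further require
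$$
\{x\}^R\subset D_{m(x)-\zeta}.\tag{18}
$$
If (18) fails, then $x$ is within $R$ of $\partial D_t$ for every $t\in[m(x)-\zeta,m(x)]$. Integrating (C) over $t\in[-1,1]$ bounds the volume of such points by $CR/\zeta=C/\omega$. The set $X$ of remaining points has volume at least $c\Gamma^{-4}$.

For $x\in X$, put $u=\phi_\theta x-x$. Since $G$ is constant on the path, (17) gives $|u|\le2\omega\varepsilon$. By (14), $g_l\cdot u\le-\theta/2$ for every layer $l$ of the chosen type.

If $|M(y-x)|\le C\omega^2\theta$, then for a suitable constant $C'$ all these layers satisfy $a_l(y)\ge a_l(x+C'\omega^2u)$. Also $|C'\omega^2u|\le R$. So (18) yields
$$
m(y)\ge m(x)-\zeta\tag{19}
$$
whenever $y$ lies in a region of the chosen type and $|M(y-x)|\le C\omega^2\theta$.

*Step 4: choice of one path.* Let $E$ be spanned by the right singular vectors of $M$ with singular values at most $\omega^2\theta$. By Fubini's theorem, some translate $E'$ of $E$ meets $X$ in relative measure at least $c\Gamma^{-4}$. By (19), $m$ varies by at most $\zeta$ on $X\cap E'$.

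Put $t_*=\min_{X\cap E'}m-\zeta$ and $D=D_{t_*}$. Applying (C) within $E'$, we find $x\in X\cap E'$ whose $4r$-neighborhood in $E'$ lies in $D$. (If $E=\{0\}$, any $x\in X$ will do.) By (18) and convexity,
$$
x+w+w'\in D\qquad\text{for all }w\in E,\ |w|\le2r,\ |w'|\le R/2.\tag{20}
$$
Note that $t_*\ge m(x)-2\zeta$.

*Step 5: its speed.* Let $t_1\in[\theta,t(x)]$ be the time of the first change of type, or $t(x)$ if there is none earlier. Before $t_1$ we have $|M(\phi_tx-x)|\le C\theta$. So (19) confines $m(\phi_tx)$ to $[m(x)-\zeta,m(x)]$.

The mean velocity on $[0,\theta]$ is $u/\theta$. By (14), the velocity before $t_1$ is therefore $u/\theta+w_t$ with $|Mw_t|\le C\zeta$. In particular, the speed before $t_1$ is at most $2\omega\varepsilon/\theta+C\Lambda\zeta$.

The same decomposition bounds the component of $\phi_{t_1}x-x$ in $E^\perp$ by $4\omega\varepsilon+C\zeta/\omega^2<R/2$. Its component in $E$ has length at most $r$. By (20), $\phi_{t_1}x$ is an interior point of $D$.

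If the type changes at $t_1$, the crossing $l\to l'$ therefore has $\tau(l',l)\le2\zeta$. By (15), $J_t\ge c/\zeta$ from then on, while the speed never exceeds $C\Lambda$. On all of $[0,t(x)]$ we obtain
$$
|\partial_t\phi_tx|\le C\left(\frac{\omega\varepsilon}{\theta}+\Lambda\zeta\right)J_t .
$$

Finally, $f(\phi_tx)\ge|\phi_tx-x|-\omega\varepsilon$, and the path reaches distance $r\ge2\omega\varepsilon$ from $x$. Together with (17), this gives
$$
\frac{r^2}{8}\le\int_0^{t(x)}f(\phi_tx)\,|\partial_t\phi_tx|\,\mathrm dt\le C\omega^2\varepsilon^2+C\Lambda\zeta\omega\varepsilon\theta .
$$
Since $g_l\cdot u\le-\theta/2$ and $|g_l|\le1$, we have $\theta\le4\omega\varepsilon$. The first term on the right is negligible for large $\Lambda$. Hence $\omega^{-2}\le C\Lambda\omega^7\varepsilon^3$, that is, $\varepsilon\ge c\Lambda^{-1/3}\Gamma^{-15}$. ∎
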